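# Lipschitz Continuity of Optimal Q-Functions by a Change of Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how much the optimal Q-function of a Markov Decision Process (MDP) changes when its rewards and transitions are modified. Lecarpentier et al. (2021) bound this change, at each state-action pair, by the solution of a fixed-point equation. We give a shorter proof of their theorem. The two Q-functions and the bound are all optimal Q-functions for one transition model, under three different rewards. The theorem is then the triangle inequality for expected returns. The only tool is Bellman's optimality equation, whose proof we include.

## 1 Introduction

In Lifelong Reinforcement Learning (RL), an agent solves tasks one after another and tries to reuse what it has learned. Reusing values safely calls for a bound on how far they can move between tasks. The main theorem of Lecarpentier et al. (2021), their Proposition 1 on *local pseudo-Lipschitz continuity*, provides such a bound and is the basis of their Lipschitz RMax algorithm. Its proof runs value iteration in both tasks, controls the gap between the iterates by induction, and passes to the limit.

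We start from the fact that tasks with the same transitions are easy to compare. A policy generates the same distribution of trajectories in both, so the returns can be subtracted term by term. The general case reduces to this one, because a change of transitions can be offset exactly by a change of reward.

We first recall the setting and the origins of this reduction (Section 2). We then state the theorem, with its hypotheses and bound unchanged (Section 3), and compare our proof with the alternatives (Section 4). The complete proof is in Appendix A.

## 2 Background and Related Work

Let $\mathcal S$ and $\mathcal A$ be finite or countable sets of states and actions, and let $\gamma\in[0,1)$. Maxima over infinite sets are read as suprema. A task $M=\langle R,T\rangle$ has expected rewards $R_s^a\in[0,1]$ and transition probabilities $T_{ss'}^a$. For bounded functions $v$ on $\mathcal S$ and $q$ on $\mathcal S\times\mathcal A$, write

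$$
(Tv)(s,a)\triangleq\sum_{s'}T_{ss'}^a\,v(s'),\qquad (\max q)(s)\triangleq\max_a q(s,a).
$$

Absolute values and inequalities of functions are pointwise.

Keeping $T$ fixed, define the optimal Q-function of any bounded reward $r:\mathcal S\times\mathcal A\to\mathbb R$ by

$$
F(r)(s,a)\triangleq\sup_\pi\ \mathbb E^\pi_{s,a}\sum_{t\ge0}\gamma^t r(s_t,a_t). \tag{1}
$$

The trajectory starts at $(s,a)$, moves according to $T$, and takes its later actions from the policy $\pi$, which may be randomized and depend on the history. Thus $Q^*_M=F(R)$ and $V^*_M=\max Q^*_M\ge0$. We use one textbook fact about a single MDP (Bellman 1957; Puterman 1994, Chapter 6).

**Lemma 1 (Bellman's equation).** *For any transition model $T$ and bounded reward $r$, the function $F(r)$ is the unique bounded solution of $q=r+\gamma T\max q$.*

Azar, Munos and Kappen (2012, Lemma 2) compare the optimal Q-functions of two finite MDPs with equal rewards. They bound the difference componentwise from above and below, using one resolvent for each of the two optimal policies. With some further steps, their method also yields the theorem (Section 4).

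The change of reward that we use is known. Gros and Zanon (2020, Equation 7, Theorem 1 and Corollary 1) show that an inexact model reproduces the true optimal values once its stage cost is modified. Their purpose is to tune predictive controllers. Touati and Ollivier (2021) treat an approximate Q-function as the exact optimum for a perturbed reward, and then compare the two rewards to bound the loss of the greedy policy. This is the closest precedent for our method. Adamczyk, Tiomkin and Kulkarni (2023), building on Cao, Cohen and Szpruch (2021), take the same view of an estimate and obtain bounds in terms of the global extrema of its Bellman residual.

Our contribution is to apply this idea to the local bound of Lecarpentier et al. Once the bound itself is read as a value of $F$, the theorem follows directly from Equation 1.

## 3 Lipschitz Continuity by a Change of Reward

The intuition is that each step contributes a local model error, and that these errors add up along a trajectory as rewards do. The local error is measured as follows.

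**Definition 1 (Lecarpentier et al. 2021).** For tasks $M=\langle R,T\rangle$ and $\bar M=\langle\bar R,\bar T\rangle$, let

$$
D_{sa}(M\|\bar M)\triangleq|R_s^a-\bar R_s^a|+\gamma\sum_{s'}V^*_{\bar M}(s')\,|T_{ss'}^a-\bar T_{ss'}^a|. \tag{2}
$$

**Proposition 1 (Local pseudo-Lipschitz continuity; Lecarpentier et al. 2021).** *For any two tasks $M,\bar M$, the system*

$$
d_{sa}=D_{sa}(M\|\bar M)+\gamma\sum_{s'}T_{ss'}^a\max_{a'}d_{s'a'},\qquad (s,a)\in\mathcal S\times\mathcal A, \tag{3}
$$

*has a unique bounded solution $d_{sa}(M\|\bar M)$. At every pair $(s,a)$,*

$$
|Q^*_M(s,a)-Q^*_{\bar M}(s,a)|\le\Delta_{sa}(M,\bar M)\triangleq\min\{d_{sa}(M\|\bar M),\ d_{sa}(\bar M\|M)\}. \tag{4}
$$

Boundedness is automatic on finite spaces. The proof writes all three objects using the transitions of $M$:

$$
Q^*_M=F(R),\qquad Q^*_{\bar M}=F(\tilde R),\qquad d(M\|\bar M)=F\big(D(M\|\bar M)\big),
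$$

where $\tilde R\triangleq\bar R+\gamma(\bar T-T)V^*_{\bar M}$. This also explains Definition 1, which is the termwise bound on $|R-\tilde R|$.

The companion results of Lecarpentier et al. follow in the same way (Appendix B). They call $\Delta_{sa}$ a pseudometric. We avoid the term because $\Delta_{sa}$ can violate the triangle inequality (Appendix C). This has no effect on Equation 4.

## 4 Comparison with Earlier Proofs

We know of three other routes to Proposition 1. The first is the published proof, and the other two adapt standard arguments. Each of them also relies on the characterization of optimal values by Bellman's equation, so the table lists only what is needed in addition.

| Route | Needed beyond Lemma 1 |
|---|---|
| Value iteration (Lecarpentier et al. 2021) | Convergence of two sequences of iterates; the bound $0\le Q^n_{\bar M}\le Q^*_{\bar M}$; a recursive inequality for their gap; an induction and a limit |
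| Resolvents (adapted from Azar, Munos and Kappen 2012) | Two optimal stationary policies; two one-sided resolvent bounds; positivity of the resolvents; their comparison with Equation 3 |
| Subtracting the two Bellman equations | The recursive inequality $e\le D+\gamma T\max e$ for the absolute error $e$; a comparison principle giving $e\le d$ |
| Change of reward | One rearrangement of Bellman's equation; the triangle inequality |

The first three routes derive a one-step inequality for the error and then need a second argument to propagate it through time. Ours has no such inequality to propagate. It uses only the equality statement of Lemma 1, which is already needed to define $d$ by Equation 3. The saving is largest against the published proof. Against the third route, which is itself short, it consists of the recursive inequality and the comparison principle.

## 5 Conclusion

We have proved the local continuity theorem of Lecarpentier et al. by expressing both tasks under one transition model. In that model, their dissimilarity is the largest discounted error that a policy can collect, and their theorem is the triangle inequality. The same argument gives a sharper intermediate bound and covers fixed policies.

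# Appendix

## A Proof of Proposition 1

We use the elementary inequality $|\sup f-\sup g|\le\sup|f-g|$ for bounded $f,g$. For completeness, we begin with the classical proof of Bellman's equation.

*Proof of Lemma 1.* Condition on the state $s_1$ in Equation 1. The expected return from that time on is at most $(\max F(r))(s_1)$. A policy can choose its continuation separately for each $s_1$, so it can come within any $\eta>0$ of this bound for all $s_1$ at once. Hence the bounded function $F(r)$ satisfies $F(r)=r+\gamma T\max F(r)$. Any bounded solution $q$ satisfies $\|q-F(r)\|_\infty\le\gamma\|q-F(r)\|_\infty$ by subtraction, so $q=F(r)$. ∎

*Proof of Proposition 1.* Write $\bar Q=Q^*_{\bar M}$, $\bar V=\max\bar Q$, $D=D(M\|\bar M)$ and $\tilde R=\bar R+\gamma(\bar T-T)\bar V$. These functions are bounded, and $|R-\tilde R|\le D$ because $\bar V\ge0$.

By Lemma 1, the unique bounded solution of Equation 3 is $F(D)$. Bellman's equation for $\bar M$ can be written

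$$
\bar Q=\bar R+\gamma\bar T\bar V=\tilde R+\gamma T\max\bar Q,
$$

so Lemma 1 also gives $\bar Q=F(\tilde R)$. The law of the trajectory in Equation 1 does not depend on the reward. Therefore

$$
|Q^*_M-\bar Q|=|F(R)-F(\tilde R)|\le\sup_\pi\ \mathbb E^\pi\sum_{t\ge0}\gamma^t\,|R-\tilde R|(s_t,a_t)\le F(D)=d(M\|\bar M). \tag{5}
$$

Exchanging $M$ and $\bar M$ gives the other term of the minimum. ∎

## B Variants of Proposition 1

**A sharper bound.** Stopping at the first inequality of Equation 5 gives

$$
|Q^*_M-Q^*_{\bar M}|\le F\big(|R-\bar R+\gamma(T-\bar T)V^*_{\bar M}|\big).
$$

Like the bounds of Azar, Munos and Kappen (2012), this retains cancellations between successor states. For example, if $R=\bar R\equiv1$ and $\gamma>0$, its right side is zero, while $\Delta_{sa}>0$ wherever the transition rows differ.

**The global bound and optimal state values.** Equation 1 gives $F(D)\le\|D\|_\infty/(1-\gamma)$. Equation 4 therefore implies

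$$
\|Q^*_M-Q^*_{\bar M}\|_\infty\le\frac{\min\{\|D(M\|\bar M)\|_\infty,\ \|D(\bar M\|M)\|_\infty\}}{1-\gamma}.
$$

Taking maxima over actions in Equation 4 also gives $|V^*_M(s)-V^*_{\bar M}(s)|\le\max_a\Delta_{sa}(M,\bar M)$.

**Fixed policies.** For a stationary policy $\pi$, let $F^\pi$ be Equation 1 without the supremum. Put $Q^\pi_M=F^\pi(R)$ and $V^\pi_M(s)=\sum_a\pi(a\mid s)Q^\pi_M(s,a)$. Lemma 1 holds for $F^\pi$ with the maximum over actions replaced by the average under $\pi$. Indeed, conditioning on the first step gives the equation, and uniqueness is proved as before.

Let $D^\pi$ be Equation 2 with $V^\pi_{\bar M}$ in place of $V^*_{\bar M}$. The proof of Proposition 1, with $\tilde R=\bar R+\gamma(\bar T-T)V^\pi_{\bar M}$, gives

$$
|Q^\pi_M-Q^\pi_{\bar M}|\le F^\pi(D^\pi).
$$

Averaging over actions yields $|V^\pi_M(s)-V^\pi_{\bar M}(s)|\le\sum_a\pi(a\mid s)F^\pi(D^\pi)(s,a)$. Both bounds also hold with the tasks exchanged.

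## C Discussion on the term "pseudometric"

The quantity $\Delta_{sa}$ is nonnegative, symmetric, and zero when the tasks coincide. We show that it can violate the triangle inequality for every $\gamma\in(0,1)$.

Take a single action, omitted from the notation, and states $o,x,y$, with $x$ and $y$ absorbing. Consider three tasks.

| Task | Transition from $o$ | Reward |
|---|---|---|
| $M_0$ | to $x$ | $0$ everywhere |
| $M_1$ | to $x$ | $1$ at $y$, $0$ elsewhere |
| $M_2$ | to $y$ | $1$ at $x$, $0$ elsewhere |

Since $M_0$ has zero rewards and values, $D(M_i\|M_0)$ is the reward of $M_i$. Hence $d(M_i\|M_0)=Q^*_{M_i}$, which vanishes at $o$ for $i=1,2$.

On the other hand, $D_o(M_1\|M_2)=\gamma/(1-\gamma)$ and $D_x(M_1\|M_2)=1$. Summing along the trajectory $o,x,x,\dots$ gives $d_o(M_1\|M_2)=2\gamma/(1-\gamma)$. By symmetry, $d_o(M_2\|M_1)$ has the same value. Thus

$$
\Delta_o(M_1,M_2)=\frac{2\gamma}{1-\gamma}>0=\Delta_o(M_1,M_0)+\Delta_o(M_0,M_2).
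$$
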